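# An Oracle Inequality for Image Denoising by Semi-Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove a risk bound for denoising by semi-unbalanced optimal transport (SUOT). A periodic image is observed in white Gaussian noise of level $\sigma$. Its overlapping patches of $n$ pixels are transported to the patches of a reference, and the results are averaged. Let $\kappa>2$, and let the unbalance parameter satisfy $\rho\ge Cn\sigma^2$, where $C$ depends only on $\kappa$. We show that the risk per patch is at most $C$ times the sum of three terms: the Bayes risk at noise level $\kappa\sigma$ of a patch denoiser that knows the clean patches, the distortion that SUOT with parameter $C\rho$ causes on noise-free input, and $\sigma^2\log(2n)$. The bound holds for every image and every reference, whatever their sizes. It extends to the single-scale variational Wasserstein patch prior, after an explicit extrapolation and with a constant that also depends on the fidelity weight. Both thresholds are sharp: as $n\to\infty$, the bound fails when $\kappa<2$ and $\rho=O(n\sigma^2)$, and it fails for every $\kappa$ when $\rho=o(n\sigma^2)$.

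## 1 Introduction

A single clean image can serve as a prior for restoring another one. The Wasserstein patch prior (WPP) of Hertrich, Houdard and Redenbach [8] does so by penalizing the optimal transport (OT) cost between two patch distributions. Mignon, Galerne, Hidane, Louchet and Mille [16] replace this cost with SUOT, which lets the restored image ignore outliers in the reference and use its other patches in different proportions.

The evidence for these methods is experimental, and it leaves a basic question open. A patch distribution does not record where each patch belongs, so the placement must be read from the noisy data. *Is this placement nearly as accurate as the one made by a Bayesian who knows the true patches?* For SUOT there is a further concern, since the freedom that discards outliers can also be spent on fitting the noise. In this article, we answer the question for Gaussian denoising and determine how much of this freedom can safely be given.

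### 1.1 Related Work

**Patch Priors Based on Optimal Transport**

The WPP was proposed for super-resolution in [8] and used as a training loss in [1]. The authors of [16] derive duality, gradients and algorithms for SUOT, and test it on denoising, super-resolution and synthesis. A survey is given in [17]. We know of no comparison of these estimators with the Bayes risk. The benchmark we use is the minimum mean squared error (MMSE) of patchwise denoising, which Levin and Nadler [13] studied for natural images.

**Optimal Transport and Bayesian Denoising**

The best denoiser with a prescribed output law is characterized in [6, 7, 10]. It transports the posterior mean, and so it presupposes the Bayes estimator. Liang [14] expands the transport map from the noisy law to the clean law in dimension one.

The work closest to ours comes from the theory of Gaussian processes. Liu [15] estimates the maximal correlation between a law and Gaussian noise by a rate-distortion integral. Zadik [22] relates Gaussian width to the integrated risks of the least-squares and Bayes estimators. It is shown in [9] that the risk of the balanced transport estimator, *integrated over all signal-to-noise ratios*, lies between $4/\pi$ and $2$ times the integrated Bayes risk. That comparison concerns a known population law. It does not cover a given noise level, a mismatched reference, a relaxed marginal, or the finitely many dependent patches of one image.

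**Oracle Inequalities for Dictionaries**

Selecting or exponentially weighting $M$ reference patches gives a risk bounded by an approximation error plus a term of order $\sigma^2\log M$; see for instance [12]. This term grows with the reference. Once $\log M$ is of order $n$, it is as large as the error of the noisy patch itself.

### 1.2 Contributions and Plan of the Paper

Our main result, Theorem 3, bounds the risk of SUOT denoising for $\rho\ge Cn\sigma^2$ in terms of the Bayes risk at any noise level above $2\sigma$. It is non-asymptotic and assumes no statistical model for the image. The number of patches and the size of the reference do not appear in it.

The reference enters only through the error that SUOT makes on *noise-free* input. Proposition 6 bounds this error in the two situations that motivate [16], namely outliers and changed frequencies. Theorem 8 shows that neither the factor $2$ nor the order $n\sigma^2$ can be lowered. Thus the noise energy of a patch is the smallest order of $\rho$ for which such a guarantee holds.

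The main new step is Proposition 5. It converts any noise-dependent plan into an accurate plan that fits the noise almost as well. Its use of information to control Gaussian correlation is in the spirit of [15, 18, 22]. It also uses a stopped version of Lehec's proof [11] of Talagrand's inequality [19], the soft covering idea of [4, 21], and the rounding procedure of [2].

Section 2 states the oracle inequality. Section 3 applies it to the variational problem, and Section 4 treats sharpness. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Denoising by Semi-Unbalanced Optimal Transport

We first fix the notation. Images are defined on the periodic grid $(\mathbb Z/L\mathbb Z)^2$ and have $N=L^2$ pixels. The operator $P_i$ extracts the $r\times r$ patch at position $i$, where $r\le L/2$. We set $n=r^2$, so that $\sum_iP_i^TP_i=n\,\mathrm{Id}$. The patch distribution of an image $x$ is $\alpha_x=\frac1N\sum_i\delta_{P_ix}$. The Euclidean norm is written $\|\cdot\|$ for images and $|\cdot|$ for patches, and $\gamma$ is the standard Gaussian law on $\mathbb R^n$.

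We observe
$$y=x^\star+\sigma z,$$
where $x^\star$ is a fixed image and $z$ is standard Gaussian in $\mathbb R^N$. We write $\alpha=\alpha_{x^\star}$, $x_i=P_ix^\star$, $y_i=P_iy$ and $z_i=P_iz$. Each $z_i$ has law $\gamma$ and is independent of $z_j$ for all but at most $4n$ indices $j$. The reference is any probability measure $\beta$ with finite support $\mathcal V\subset\mathbb R^n$.

### 2.1 Background on Semi-Unbalanced Optimal Transport

A *plan* is a nonnegative matrix $\pi=(\pi_{iv})$, indexed by positions $i$ and atoms $v\in\mathcal V$, whose rows sum to $1/N$. Its second marginal is $\pi_2(v)=\sum_i\pi_{iv}$. For $\rho>0$, the cost $\mathrm{SUOT}^\rho(\alpha_y,\beta)$ of [16] is the minimum over plans of the convex function
$$F(\pi)=\sum_{i,v}\pi_{iv}|y_i-v|^2+\rho\,\mathrm{KL}(\pi_2|\beta),\tag{1}$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence. For $\rho=\infty$, the penalty stands for the constraint $\pi_2=\beta$, and the minimum is the squared Wasserstein distance $\mathrm{OT}(\alpha_y,\beta)$.

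A plan yields an image by averaging, at each pixel, the reference patches placed over it:
$$\mathrm{Agg}(\pi)=\frac Nn\sum_{i,v}\pi_{iv}P_i^Tv .$$
Expanding the squares shows that, for every image $t$,
$$\sum_{i,v}\pi_{iv}|P_it-v|^2=R(\pi)+\frac nN\|t-\mathrm{Agg}(\pi)\|^2,\tag{2}$$
where $R(\pi)=\sum_{i,v}\pi_{iv}|P_i\mathrm{Agg}(\pi)-v|^2$.

### 2.2 Motivation

A *random plan* is a plan that depends measurably on $z$. Its error and its correlation with the noise are
$$D(\pi)=\mathbb E\sum_{i,v}\pi_{iv}|x_i-v|^2,\qquad \Gamma(\pi)=\mathbb E\sum_{i,v}\pi_{iv}\,z_i\cdot(v-x_i).$$
Since the row sums are fixed, we also have $\Gamma(\pi)=\mathbb E\sum\pi_{iv}\,z_i\cdot v$, and
$$\mathbb EF(\pi)=n\sigma^2+D(\pi)-2\sigma\Gamma(\pi)+\rho\,\mathbb E\,\mathrm{KL}(\pi_2|\beta).\tag{3}$$

The usual analysis of least squares compares the minimizer with a plan that ignores the noise, and then bounds $\Gamma$. This loses too much here. By exchanging patches that lie at a small distance $d$ from one another, a plan can make $\Gamma$ of order $d\sqrt n$ while its error is only $d^2$. We therefore construct a competitor that has this harmless correlation too, so that it cancels in (3).

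### 2.3 The Oracle Inequality

#### 2.3.1 Benchmark, Bias and Main Statement

**Definition 1** (Patch Bayes risk). *Let $X\sim\alpha$ and $Z'\sim\gamma$ be independent. For $\tau>0$,*
$$\mathrm{mmse}_\alpha(\tau)=\mathbb E\big|X-\mathbb E[X\mid X+\tau Z']\big|^2 .$$

This is the smallest average risk on $x^\star$ of any map from a noisy patch to a patch, including maps designed with full knowledge of $x^\star$.

**Definition 2** (Noise-free bias). *$B_\rho(\alpha,\beta)$ is the transport part $\sum\pi^0_{iv}|x_i-v|^2$ of an optimal plan $\pi^0$ for $\mathrm{SUOT}^\rho(\alpha,\beta)$.*

The optimal marginal is unique by strict convexity, so $B_\rho$ is well defined. Comparing the optimal plans for two values of $\rho$ shows that $B_\rho$ is nondecreasing in $\rho$. We have $B_\infty=\mathrm{OT}$ and $B_\rho(\alpha,\alpha)=0$.

**Theorem 3** (Oracle inequality). *For every $\kappa>2$ there is a constant $C\geq1$, depending only on $\kappa$, such that the following holds for all $L$, $r$, $x^\star$, $\beta$, $\sigma>0$ and $\rho\in[Cn\sigma^2,\infty]$. If $\pi$ is a random plan and $\Delta=\mathbb E[F(\pi)-\min F]$, then*
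$$\frac nN\,\mathbb E\|\mathrm{Agg}(\pi)-x^\star\|^2\le D(\pi)\le C\Big(\mathrm{mmse}_\alpha(\kappa\sigma)+B_{C\rho}(\alpha,\beta)+\sigma^2\log(2n)+\Delta\Big).\tag{4}$$

The proof is given in Appendix A.3. An exact minimizer of (1) has $\Delta=0$. In this normalization the noisy image has risk $n\sigma^2$, so the third term is a fraction $\log(2n)/n$ of the noise.

**Remark 4.** *The entropy-regularized cost of [16], with parameters $\varepsilon$ and $\rho-\varepsilon$, has objective $F(\pi)+\varepsilon\,\mathrm{KL}(\pi|\pi_1\otimes\pi_2)$, where $\pi_1$ is uniform. The added term lies in $[0,\varepsilon\log N]$. Its minimizer therefore satisfies (4) with $\Delta\le\varepsilon\log N$.*

#### 2.3.2 Localizing a Plan

The next result provides the competitor described in Section 2.2.

**Proposition 5** (Localization). *There is a universal constant $c$ with the following property. Let $\tau>0$, let $\pi^0$ be a deterministic plan with second marginal $\mu$, and let $\pi$ be a random plan. Set*
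$$\Omega=D(\pi^0)+\mathrm{mmse}_\alpha(\tau),\qquad D=D(\pi),\qquad h^2=\mathbb E\sum_v\Big(\sqrt{\pi_2(v)}-\sqrt{\mu(v)}\Big)^2 .$$
*Then there is a random plan $\tilde\pi$ with $\tilde\pi_2=\mu$ almost surely, $D(\tilde\pi)\le6\Omega$, and*
$$\Gamma(\pi)-\Gamma(\tilde\pi)\le\frac D\tau+c\big(\sqrt D+\sqrt\Omega\big)\Big(\frac{\sqrt\Omega}\tau+\sqrt n\,h+\sqrt{\log(2n)}\Big).\tag{5}$$

The proof is given in Appendix A.2. Both thresholds of Theorem 3 can be read from (5). After multiplication by $2\sigma$, the term $D/\tau$ is absorbed by the error when $\tau>2\sigma$. The term in $\sqrt n\,h$ is absorbed with the help of the KL penalty when $\rho$ is a large multiple of $n\sigma^2$.

#### 2.3.3 The Bias in Two Simple Cases

**Proposition 6** (Outliers and changed frequencies). *Let $0<\rho<\infty$.*

*(i) If $\beta=(1-\eta)\beta_0+\eta\beta_1$, with probability measures $\beta_0,\beta_1$ and $0\le\eta<1$, then*
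$$B_\rho(\alpha,\beta)\le\mathrm{OT}(\alpha,\beta_0)+\rho\log\frac1{1-\eta}.$$

*(ii) Let $\alpha=\sum_ka_k\alpha_k$ and $\beta=\sum_kb_k\beta_k$ be mixtures with $a_k\ge0$ and $b_k>0$, where the $\beta_k$ have disjoint supports. Assume that the supports of $\alpha_k$ and $\beta_l$ are at distance at least $d$ whenever $a_k>0$ and $l\ne k$. Then, with $\Lambda=\max_ka_k/b_k$,*
$$B_\rho(\alpha,\beta)\le2\sum_ka_k\,\mathrm{OT}(\alpha_k,\beta_k)+2\rho\Lambda\,e^{-d^2/(2\rho)}.$$

The proof is given in Appendix A.4. Take $\rho$ of order $n\sigma^2$. By (i), a fraction $\eta\le1/2$ of outliers adds $O(\eta\sigma^2)$ per pixel to the bound, wherever the outliers lie.

By (ii), well-separated classes may have wrong frequencies in the reference, or be absent from $x^\star$, at a price that decays exponentially in $d^2/\rho$. In the same situation, every balanced plan has $D(\pi)\ge\frac{d^2}2\sum_k|a_k-b_k|$, because it must move mass at least $\frac12\sum_k|a_k-b_k|$ between classes.

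## 3 Application to the Semi-Unbalanced Wasserstein Patch Prior

Up to a renaming of its two parameters and our periodic boundary convention, the single-scale denoising problem of [16, Section 4.2] is
$$\min_x\ \frac{\lambda n}N\|x-y\|^2+\mathrm{SUOT}^{\lambda\rho/(1+\lambda)}(\alpha_x,\beta),\qquad\lambda>0 .$$
This is the joint minimization over $x$ and $\pi$ of
$$\mathcal E(x,\pi)=\frac{\lambda n}N\|x-y\|^2+\sum_{i,v}\pi_{iv}|P_ix-v|^2+\frac{\lambda\rho}{1+\lambda}\mathrm{KL}(\pi_2|\beta).$$
By (2), the best image for a given plan is $x(\pi)=(\mathrm{Agg}(\pi)+\lambda y)/(1+\lambda)$. It retains a fixed fraction of the noisy image, which the extrapolation $x\mapsto x+\lambda(x-y)$ removes. The energy is not convex, but our guarantee does not require its global minimum.

**Corollary 7** (Variational estimator). *Let $\kappa$, $C$ and $\rho$ be as in Theorem 3, and let $\pi^1$ be a random plan that minimizes (1). Let $\hat\pi$ be a random plan, set $\hat x=x(\hat\pi)$, and assume that $\mathcal E(\hat x,\hat\pi)\le\mathcal E(x(\pi^1),\pi^1)$. Then*
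$$\frac nN\,\mathbb E\|\hat x+\lambda(\hat x-y)-x^\star\|^2\le C\Big(1+\frac C\lambda\Big)\Big(\mathrm{mmse}_\alpha(\kappa\sigma)+B_{C\rho}(\alpha,\beta)+\sigma^2\log(2n)\Big).$$

The proof is given in Appendix B. The assumption holds for global minimizers of $\mathcal E$, and for every iterate of alternating minimization started from $\pi^1$. The case $\rho=\infty$ is the original WPP.

## 4 Sharpness of the Two Thresholds

Both restrictions in Theorem 3 are needed even when the reference is the clean image itself, in which case the bias vanishes.

**Theorem 8** (Sharpness). *Let $\sigma=1$, let $\kappa>0$, and let $(\rho_n)$ be a positive sequence indexed by the squares $n=r^2$. Assume that either*

*(i) $\kappa<2$ and $\rho_n=O(n)$, or*

*(ii) $\rho_n=o(n)$.*

*Then there are images $x^\star$, with $e^{O(n)}$ pixels, such that for $\beta=\alpha$ and any random plans $\pi$ minimizing (1) with $\rho=\rho_n$,*
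$$\frac{\frac nN\,\mathbb E\|\mathrm{Agg}(\pi)-x^\star\|^2}{\mathrm{mmse}_\alpha(\kappa)+\log(2n)}\xrightarrow[n\to\infty]{}\infty .$$

The proof is given in Appendix C. The images consist of a flat region next to a faint white-noise texture. Noisy flat patches resemble some of the texture patches, so the cost is lowered by using the texture more often than it occurs. In case (i), this happens although the Bayes risk at noise level $\kappa$ is $o(n)$.

## 5 Conclusion

In this paper, we showed that SUOT denoising with $\rho\ge Cn\sigma^2$ is within a constant of the patchwise Bayes risk at any noise level above $2\sigma$, up to a noise-free bias and a term $\sigma^2\log(2n)$ per patch. We also showed that the factor $2$ and the order $n\sigma^2$ are optimal.

We have not optimized the constants, so the bound describes scaling and gives no numerical guarantee for small patches. We have not settled the case $\kappa=2$, nor whether the logarithmic term and the factor $C$ in $B_{C\rho}$ can be removed. Multiscale priors, and operators with a kernel such as the one in super-resolution, are not covered.

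## References

[1] F. Altekrüger and J. Hertrich. WPPNets and WPPFlows: The power of Wasserstein patch priors for superresolution. *SIAM Journal on Imaging Sciences*, 16(3):1033–1067, 2023.

[2] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems*, 30, 2017.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.

[4] P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11):7071–7096, 2013.

[5] H. Föllmer. Time reversal on Wiener space. In *Stochastic Processes: Mathematics and Physics*, Lecture Notes in Mathematics 1158. Springer, 1986.

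[6] D. Freirich, T. Michaeli, and R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. *Advances in Neural Information Processing Systems*, 34, 2021.

[7] N. García Trillos and B. Sen. A new perspective on denoising based on optimal transport. *arXiv:2312.08135*.

[8] J. Hertrich, A. Houdard, and C. Redenbach. Wasserstein patch prior for image superresolution. *IEEE Transactions on Computational Imaging*, 8:693–704, 2022.

[9] Integrated minimum mean-square error and entropic optimal transport. *arXiv:2612.49174*.

[10] A. Q. Jaffe, N. Ignatiadis, and B. Sen. Constrained denoising, empirical Bayes, and optimal transport. *arXiv:2506.09986*.

[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(3):885–899, 2013.

[12] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52(8):3396–3410, 2006.

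[13] A. Levin and B. Nadler. Natural image denoising: Optimality and inherent bounds. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2011.

[14] T. Liang. Distributional shrinkage II: Higher-order scores encode Brenier map. *arXiv:2512.09295*.

[15] J. Liu. Simple and sharp generalization bounds via lifting. *arXiv:2508.18682*.

[16] S. Mignon, B. Galerne, M. Hidane, C. Louchet, and J. Mille. Semi-unbalanced optimal transport for image restoration and synthesis. Preprint, March 2024.

[17] M. Piening, F. Altekrüger, J. Hertrich, P. Hagemann, A. Walther, and G. Steidl. Learning from small data sets: Patch-based regularizers in inverse problems for image reconstruction. *arXiv:2312.16611*.

[18] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *International Conference on Artificial Intelligence and Statistics*, 2016.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3):587–600, 1996.

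[20] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[21] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.

[22] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. *arXiv:2605.30321*.

## A Proofs of Section 2.3

### A.1 Preliminaries

We write $\mathcal I$ for mutual information, $\mathcal L$ for laws, and $\log_+=\max(\log,0)$. Talagrand's inequality [19] states that
$$\mathrm{OT}(\nu,\gamma)\le2\,\mathrm{KL}(\nu|\gamma)\tag{6}$$
for every probability measure $\nu$ on $\mathbb R^n$. The squared norm of the mean of $\nu$ is at most the left side. Hence, for $Z\sim\gamma$ and any random variable $T$,
$$\mathbb E\big|\mathbb E[Z\mid T]\big|^2\le2\,\mathcal I(Z;T).\tag{7}$$

The first lemma lowers a density to a prescribed height, paying only for the entropy above that height.

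**Lemma 9** (Truncation of a density). *Let $k$ be a bounded probability density with respect to $\gamma$, and let $\ell\ge1$. There is a probability density $\tilde k\le\ell$ such that*
$$\mathrm{OT}(k\gamma,\tilde k\gamma)\le2\int k\log_+(k/\ell)\,d\gamma .$$

*Proof.* Let $(X_t)_{t\le1}$ be the canonical process under the Wiener measure $\mathbb W$. Consider the continuous martingale $M_t=\mathbb E_{\mathbb W}[k(X_1)\mid\mathcal F_t]$, and set $\mathbb K=M_1\mathbb W$. Under $\mathbb K$, the endpoint $X_1$ has law $k\gamma$. Föllmer's representation [5, 11] gives a $\mathbb K$-Brownian motion $W$ and an adapted drift $u$, with $\mathbb E_{\mathbb K}\int_0^1|u_s|^2ds<\infty$, such that
$$X_t=W_t+\int_0^tu_s\,ds,\qquad\log M_t=\int_0^tu_s\cdot dW_s+\frac12\int_0^t|u_s|^2ds .$$
Let $T=\inf\{t:M_t\ge\ell\}\wedge1$. Then $M_T\le\ell$, with equality when $T<1$.

Define $\tilde X_t=X_{t\wedge T}+W_t-W_{t\wedge T}$. The measures $\mathbb K$ and $M_T\mathbb W$ agree on $\mathcal F_T$. After time $T$, both $\tilde X$ under $\mathbb K$ and $X$ under $M_T\mathbb W$ continue with Brownian increments independent of $\mathcal F_T$. Thus $\tilde X$ has law $M_T\mathbb W\le\ell\,\mathbb W$, and $\tilde X_1$ has a density $\tilde k\le\ell$. Finally,
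$$\mathbb E_{\mathbb K}|X_1-\tilde X_1|^2\le\mathbb E_{\mathbb K}\int_T^1|u_s|^2ds=2\,\mathbb E_{\mathbb K}\log\frac{M_1}{M_T}\le2\,\mathbb E_{\mathbb K}\log_+\frac{k(X_1)}\ell .\qquad\square$$

Now let $K$ be a uniform position and $U=x_K+\tau Z'$, with $Z'\sim\gamma$ independent of $K$. Let $p$ be the density of $U$, and set
$$s_i(u)=\Pr(K=i\mid U=u),\qquad m(u)=\sum_is_i(u)\,x_i .$$
Differentiation gives $\nabla\log p(u)=(m(u)-u)/\tau^2$. It also shows that $\nabla m(u)$ is the posterior covariance divided by $\tau^2$, so it is positive semidefinite.

The second lemma says that two posterior samples have comparable posterior weights.

**Lemma 10** (Posterior weights). *Given $U$, draw $J$ from $s(U)$, independently of $K$. Then*
$$\mathbb E\Big|\log\frac{s_K(U)}{s_J(U)}\Big|\le\frac{\mathrm{mmse}_\alpha(\tau)}{\tau^2}+\frac{\sqrt{2\,\mathrm{mmse}_\alpha(\tau)}}\tau .$$

*Proof.* With $\bar x=(x_K+x_J)/2$, the logarithm equals $(x_K-x_J)\cdot(U-\bar x)/\tau^2$. Given $(K,J)$, the density of $U$ is proportional to $e^{-\Phi}$, where $\Phi(u)=|u-\bar x|^2/\tau^2+\log p(u)$. We have
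$$\nabla\Phi(u)=\frac{u+m(u)-2\bar x}{\tau^2},\qquad\nabla^2\Phi\succeq\tau^{-2}\,\mathrm{Id}.$$
Since $\nabla\Phi(U)$ has conditional mean zero, $\mathbb E[U-\bar x\mid K,J]=\mathbb E[\bar x-m(U)\mid K,J]$. By the Brascamp–Lieb inequality [3], the bound on $\nabla^2\Phi$ implies that the conditional covariance of $U$ is at most $\tau^2\mathrm{Id}$. The expectation in the lemma is therefore at most
$$\tau^{-2}\,\mathbb E\big[|x_K-x_J|\,|\bar x-m(U)|\big]+\tau^{-1}\,\mathbb E|x_K-x_J| .$$
Given $U$, the vectors $x_K$ and $x_J$ are independent and identically distributed with mean $m(U)$. Hence $\mathbb E|x_K-x_J|^2=2\,\mathrm{mmse}_\alpha(\tau)$ and $\mathbb E|\bar x-m(U)|^2=\frac12\mathrm{mmse}_\alpha(\tau)$. The Cauchy–Schwarz inequality finishes the proof. $\square$

### A.2 Proof of Proposition 5

The letter $c$ denotes universal constants whose value may change. We use two probability laws, $\mathbb P$ and $\mathbb Q$, with expectations $\mathbb E$ and $\mathbb E_{\mathbb Q}$ and $L^2$ norms $\|\cdot\|_{\mathbb P}$ and $\|\cdot\|_{\mathbb Q}$.

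Under $\mathbb Q$, draw $(K,V)$ from $\pi^0$.

Under $\mathbb P$, draw $z$, then draw $(I,V)$ from $\pi(z)$, and set $Z=z_I$. All rows of $\pi$ sum to $1/N$, so $I$ is uniform and independent of $z$. Consequently $Z\sim\gamma$ is independent of $I$. Define
$$A_v=\Big\{\tfrac14\le\frac{\mu(v)}{\pi_2(v)}\le4\Big\},\qquad A=A_V,\qquad w=\frac{\mu(V)}{\pi_2(V)}\,\mathbf 1_A ,$$
where $A_v$ is taken to fail if $\pi_2(v)=0$. On $A$, draw $K$ from $\pi^0_{\cdot V}/\mu(V)$. Outside $A$, set $K=I$.

Under both laws, set $U=x_K+\tau Z'$ with a fresh $Z'\sim\gamma$, and draw $J$ from $s(U)$ with fresh randomness.

Since $\mathbb E[w;V=v]=\mu(v)\mathbb P(A_v)\le\mu(v)$, every nonnegative function $f$ satisfies
$$\tfrac14\,\mathbb E[\mathbf 1_Af(K,V,U,J)]\le\mathbb E[wf(K,V,U,J)]\le\mathbb E_{\mathbb Q}f(K,V,U,J).\tag{8}$$
The triangle inequality also gives
$$\|V-m(U)\|_{\mathbb Q}\le\sqrt{2\Omega}.\tag{9}$$

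**Step 1: Isolating the correlation to be reproduced.** By (8), $\|(V-x_K)\mathbf 1_A\|_{\mathbb P}\le2\sqrt\Omega$ and $\mathbb P(K=k)\le5/N$ for each $k$. The second bound gives $\|x_K-m(U)\|_{\mathbb P}\le\sqrt{5\Omega}$. Therefore, with $d=\sqrt D+5\sqrt\Omega$,
$$\|x_K-x_I\|_{\mathbb P}\le d,\qquad\|m(U)-x_I\|_{\mathbb P}\le d,\qquad\|V-m(U)\|_{\mathbb P}\le d .$$
By the independence of $Z$ and $I$, data processing, and comparison with the Gaussian law $\mathcal N(x_I,\tau^2\mathrm{Id})$,
$$\mathcal I(Z;I,U)=\mathcal I(Z;U\mid I)\le\mathcal I(K;U\mid I)\le\frac{\|x_K-x_I\|_{\mathbb P}^2}{2\tau^2}\le\frac{d^2}{2\tau^2}.\tag{10}$$
Together with (7), this yields $\mathbb E[Z\cdot(m(U)-x_I)]\le d^2/\tau$.

For $t\in[\frac14,4]$ we have $(t-1)^2\le9(\sqrt t-1)^2$, and for all other $t\ge0$ we have $1\le4(\sqrt t-1)^2$. Hence $\|1-w\|_{\mathbb P}\le3h$. Moreover $|1-w|\le3$, and $\mathbb E(|Z|-\sqrt n)_+^2\le\mathrm{Var}|Z|\le1$ by the Gaussian Poincaré inequality. It follows that $\|(1-w)Z\|_{\mathbb P}\le3\sqrt n\,h+3$.

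Writing
$$V-x_I=(m(U)-x_I)+(1-w)(V-m(U))+w(V-m(U)),$$
we obtain
$$\Gamma(\pi)\le\frac{d^2}\tau+3d(\sqrt n\,h+1)+\Gamma_0,\qquad\Gamma_0=\mathbb E\big[wZ\cdot(V-m(U))\big].\tag{11}$$
The remaining steps construct a plan whose correlation is nearly $\Gamma_0$ or larger.

**Step 2: Transferring the noise to $\mathbb Q$.** For $\mu(v)>0$, define
$$k_{i,v}(\zeta)=\mathbb E\Big[\mathbf 1_{A_v}\frac{\pi_{iv}}{\pi_2(v)}\ \Big|\ z_i=\zeta\Big]\in[0,1].$$
Then
$$\mathbb E[w;\,I=i,\,V=v,\,Z\in d\zeta]=\mu(v)\,k_{i,v}(\zeta)\,\gamma(d\zeta),$$
and $k_v=\sum_ik_{i,v}+1-\mathbb P(A_v)$ is a bounded probability density with respect to $\gamma$.

Under $\mathbb Q$, given $(K,V,U,J)$, draw $Z^\circ$ with density $k_V$. The $\mathbb Q$-law of $(K,V,U,J,Z^\circ)$ is then the sum of two measures. The first is the law of $(K,V,U,J,Z)$ under $w\mathbb P$. Under the second, which we call the remainder, $Z^\circ$ has conditional law $\gamma$ given the other variables. In particular,
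$$\mathbb E_{\mathbb Q}\big[Z^\circ\cdot(V-m(U))\big]=\Gamma_0,\qquad\mathbb E_{\mathbb Q}|Z^\circ|^2\le5n .\tag{12}$$

We claim two further estimates:
$$\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathcal L(Z^\circ\mid U)\,\big|\,\gamma\big)\le c\,(1+d^2/\tau^2),\tag{13}$$
$$\mathbb E_{\mathbb Q}\log_+\big(k_V(Z^\circ)\,s_J(U)\big)\le c\,(1+d^2/\tau^2).\tag{14}$$

To prove (13), draw under $\mathbb P$ a Bernoulli variable $\xi$ with conditional mean $w/4$, so that $w\mathbb P=4\,\mathbb P(\,\cdot\,;\xi=1)$. The $\mathbb Q$-law of $Z^\circ$ given $U$ is a mixture of $\gamma$ and of the $\mathbb P$-law of $Z$ given $U$ and $\xi=1$. By convexity of $\mathrm{KL}$, the left side of (13) is at most
$$4\,\mathbb E\big[\mathrm{KL}(\mathcal L(Z\mid U,\xi)\,|\,\gamma);\ \xi=1\big]\le4\,\mathcal I(Z;U,\xi)\le4\,\mathcal I(Z;U)+4\log2 .$$
Now (13) follows from (10).

To prove (14), note that the remainder contributes at most $1$, because $\log_+t\le t$, $s_J\le1$ and $\int k_v\,d\gamma=1$. Under $w\mathbb P$ we use
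$$\log_+\big(k_V(Z)s_J(U)\big)\le k_V(Z)s_I(U)+\Big|\log\frac{s_K(U)}{s_I(U)}\Big|+\Big|\log\frac{s_J(U)}{s_K(U)}\Big| .$$
On $A$, the law of $U$ given $(z,I,V)$ is its $\mathbb Q$-law given $V$. Since $k_{i,v}\le1$, the first term satisfies
$$\mathbb E[w\,k_V(Z)s_I(U)]=\sum_{i,v}\mu(v)\Big(\int k_{i,v}\,k_v\,d\gamma\Big)\mathbb E_{\mathbb Q}[s_i(U)\mid V=v]\le1 .$$
The logarithm in the second term equals $|x_K-x_I|^2/(2\tau^2)+Z'\cdot(x_K-x_I)/\tau$. As $w\le4$, this term contributes at most $2d^2/\tau^2+4d/\tau$. By (8) and Lemma 10, the third term contributes at most $\Omega/\tau^2+\sqrt{2\Omega}/\tau$. This proves (14).

**Step 3: Limiting the dependence on the noise.** From now on we work under $\mathbb Q$. Set
$$\ell_i(u)=\max\Big(1,\Big\lfloor\frac1{4n^4s_i(u)}\Big\rfloor\Big)\ \ge\ \frac1{8n^4s_i(u)} .$$
Given $(V,J,U)$, apply Lemma 9 to $k_V$ with $\ell=\ell_J(U)$, and couple $Z^\circ$ optimally to the resulting law. Then, with independent probability $1/n$, replace the outcome by a fresh sample from $\gamma$. Call the result $\tilde Z$.

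The density of $\tilde Z$ given $(V,J,U)$, with respect to $\gamma$, takes values in $[1/n,\ell_J(U)]$. It is identically $1$ when $\ell_J(U)=1$. By (12) and (14),
$$\|\tilde Z-Z^\circ\|_{\mathbb Q}^2\le2\,\mathbb E_{\mathbb Q}\log_+\big(8n^4k_V(Z^\circ)s_J(U)\big)+6\le c\,\big(\log(2n)+d^2/\tau^2\big).$$

Next, given $(J,U)$, couple $\mathcal L(\tilde Z\mid J,U)$ optimally to $\gamma$. Optimal couplings can be chosen to depend measurably on their marginals [20, Corollary 5.22]. Draw $G$ from this coupling given $(\tilde Z,J,U)$, with fresh randomness. Then $G\sim\gamma$ is independent of $(J,U)$. Since $\mathcal L(Z^\circ\mid J,U)=\mathcal L(Z^\circ\mid U)$, the triangle inequality for the Wasserstein distance, (6) and (13) give
$$\|G-Z^\circ\|_{\mathbb Q}\le2\|\tilde Z-Z^\circ\|_{\mathbb Q}+c\,(1+d/\tau)\le c\,\big(\sqrt{\log(2n)}+d/\tau\big).$$
As $\mathbb E_{\mathbb Q}[G\cdot m(U)]=0$, we deduce from (9) and (12) that
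$$\mathbb E_{\mathbb Q}[G\cdot V]\ge\Gamma_0-c\sqrt\Omega\,\big(\sqrt{\log(2n)}+d/\tau\big).\tag{15}$$

Let $\mu_u(v)=\mathbb Q(V=v\mid U=u)$, which is unchanged if we also condition on $J$. By Bayes' formula and the density bounds above,
$$\mathbb Q(V=v\mid\tilde Z,J,U)\le n\,\ell_J(U)\,\mu_U(v).$$
The variables $G$ and $V$ are independent given $(\tilde Z,J,U)$, so the same bound holds with $G$ in place of $\tilde Z$. We may therefore write
$$\mathbb Q(V=v\mid G=g,\,J=i,\,U=u)=\mu_u(v)\,\varphi_{i,u,v}(g),$$
where $0\le\varphi_{i,u,v}\le n\,\ell_i(u)$ and $\int\varphi_{i,u,v}\,d\gamma=1$. When $\ell_i(u)=1$, we have $\varphi_{i,u,v}=1$.

**Step 4: Building the plan.** We evaluate these functions at the actual noise patches. For each $u$, define
$$q^u_{iv}=s_i(u)\,\mu_u(v)\,\varphi_{i,u,v}(z_i),\qquad S_{u,v}=\sum_is_i(u)\,\varphi_{i,u,v}(z_i).$$
The matrix $q^u$ has row sums $s_i(u)$ and column sums $\mu_u(v)S_{u,v}$. Since each $z_i$ has law $\gamma$,
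$$\mathbb E\int\sum_{i,v}q^u_{iv}\,z_i\cdot v\ p(u)\,du=\mathbb E_{\mathbb Q}[G\cdot V].\tag{16}$$
We have $\mathbb ES_{u,v}=1$. Each term of $S_{u,v}$ is correlated with at most $4n$ terms, and the terms with $\ell_i(u)=1$ are constant. Thus
$$\mathrm{Var}\,S_{u,v}\le4n\sum_{i:\,\ell_i(u)>1}s_i(u)^2\,n\,\ell_i(u)\le\frac1{n^2},\qquad\text{so}\qquad\mathbb E|S_{u,v}-1|\le\frac1n .\tag{17}$$

We now correct the column sums. Divide column $v$ of $q^u$ by $\max(1,S_{u,v})$. The removed part has row sums $t_i\le s_i(u)$ and column sums $\mu_u(v)(S_{u,v}-1)_+$. Since $\sum_v\mu_u(v)S_{u,v}=1$, the vectors $(t_i)_i$ and $(\mu_u(v)(1-S_{u,v})_+)_v$ have the same total mass. Add their product divided by this mass, or add nothing if the mass is zero. The resulting matrix $\tilde q^u$ has marginals exactly $s(u)$ and $\mu_u$.

Set $\tilde\pi=\int\tilde q^u\,p(u)\,du$. This is a random plan with $\tilde\pi_2=\mu$. From $|x_i-v|^2\le2|x_i-m(u)|^2+2|v-m(u)|^2$ and (9), we get $D(\tilde\pi)\le6\Omega$.

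The rows of $\tilde q^u-q^u$ sum to zero, so $v$ may be replaced by $v-m(u)$ in $\sum(\tilde q^u_{iv}-q^u_{iv})\,z_i\cdot v$. Apply the Cauchy–Schwarz inequality to the removed part and to the added part separately. With (9), (16) and (17), this gives
$$\big|\Gamma(\tilde\pi)-\mathbb E_{\mathbb Q}[G\cdot V]\big|\le2\sqrt n\,\Big(\int\sum_v\mu_u(v)\,\mathbb E|S_{u,v}-1|\ |v-m(u)|^2\,p(u)\,du\Big)^{1/2}\le2\sqrt{2\Omega}.$$
Combining this with (11) and (15), and substituting $d=\sqrt D+5\sqrt\Omega$, proves (5). $\square$

### A.3 Proof of Theorem 3

The first inequality in (4) follows from (2) with $t=x^\star$. For the second, we may assume that $\Delta<\infty$. Set $\tau=\kappa\sigma$ and $\theta=(1-2/\kappa)/3$. Let $\pi^0$ be optimal for $\mathrm{SUOT}^{\rho/\theta}(\alpha,\beta)$, with second marginal $\mu$. We use the notation of Proposition 5, so that
$$\Omega=B_{\rho/\theta}(\alpha,\beta)+\mathrm{mmse}_\alpha(\kappa\sigma).$$

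Suppose first that $\rho<\infty$. The measure $\mu$ is positive on $\mathcal V$, because $t\log t$ has slope $-\infty$ at $0$. The first-order optimality condition for $\pi^0$ reads
$$\sum_{i,v}(\pi_{iv}-\pi^0_{iv})\Big(\theta|x_i-v|^2+\rho\log\frac{\mu(v)}{\beta(v)}\Big)\ge0 .$$
We combine it with the identity
$$\mathrm{KL}(\pi_2|\beta)-\mathrm{KL}(\mu|\beta)=\mathrm{KL}(\pi_2|\mu)+\sum_v\big(\pi_2(v)-\mu(v)\big)\log\frac{\mu(v)}{\beta(v)}$$
and the bound $\mathrm{KL}(\pi_2|\mu)\ge\sum_v(\sqrt{\pi_2(v)}-\sqrt{\mu(v)})^2$. Taking expectations gives
$$\rho\,\mathbb E\,\mathrm{KL}(\pi_2|\beta)-\rho\,\mathrm{KL}(\mu|\beta)\ge\rho h^2-\theta D .$$

Let $\tilde\pi$ be given by Proposition 5. Since $\mathbb EF(\pi)\le\mathbb EF(\tilde\pi)+\Delta$, Equation (3) yields
$$(1-\theta)D+\rho h^2\le6\Omega+2\sigma\big(\Gamma(\pi)-\Gamma(\tilde\pi)\big)+\Delta .$$
By (5) and Young's inequality, there is a constant $C_1$, depending only on $\kappa$, such that
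$$2\sigma\big(\Gamma(\pi)-\Gamma(\tilde\pi)\big)\le\Big(\frac2\kappa+\theta\Big)D+C_1\big(\Omega+n\sigma^2h^2+\sigma^2\log(2n)\big).$$
If $\rho\ge C_1n\sigma^2$, the terms in $h^2$ can be dropped, and we obtain
$$\theta D\le(C_1+6)\,\Omega+C_1\sigma^2\log(2n)+\Delta .$$

If $\rho=\infty$, then $\pi_2=\mu=\beta$ almost surely. The KL terms and $h$ vanish, and the same inequality follows. In both cases, (4) holds with $C=(C_1+6)/\theta$, by the monotonicity of $B_\rho$. $\square$

### A.4 Proof of Proposition 6

**(i)** Use $\beta_0$ as the second marginal of a competitor, and note that $\mathrm{KL}(\beta_0|\beta)\le\log\frac1{1-\eta}$.

**(ii)** Write $B=B_\rho(\alpha,\beta)$. Let $(X,V)$ follow an optimal plan, and let $\mu$ be the law of $V$. Let $k$ be a mixture label of $X$, and let $l$ be the class of $V$. By separation, $d^2\Pr(k\ne l)\le B$. Set
$$u_j=\max\Big(\log\frac{a_j}{b_j},\ \log\Lambda-\frac{d^2}{2\rho}\Big).$$
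Any two of these numbers differ by at most $d^2/(2\rho)$, so $\rho\,\mathbb E[u_k-u_l]\le B/2$. The variational formula for $\mathrm{KL}$ gives
$$\mathrm{KL}(\mu|\beta)\ge\mathbb Eu_l-\log\sum_jb_je^{u_j}\ge\mathbb Eu_l-\Lambda e^{-d^2/(2\rho)} .$$
The plan that transports each $\alpha_j$ optimally to $\beta_j$ has KL term $\sum_ja_j\log(a_j/b_j)\le\mathbb Eu_k$. Comparing the two plans, we find
$$B\le\sum_ja_j\,\mathrm{OT}(\alpha_j,\beta_j)+\frac B2+\rho\Lambda e^{-d^2/(2\rho)} .\qquad\square$$

## B Proof of Corollary 7

For an image $x$, put $t=x+\lambda(x-y)$. For all $i$ and $v$,
$$(1+\lambda)\big(\lambda|P_ix-y_i|^2+|P_ix-v|^2\big)=\lambda|y_i-v|^2+|P_it-v|^2 .$$
When $x=x(\pi)$, we have $t=\mathrm{Agg}(\pi)$. Summing against $\pi$ then gives
$$(1+\lambda)\,\mathcal E(x(\pi),\pi)=\lambda F(\pi)+R(\pi).$$
The assumption on $\hat\pi$, together with $R\ge0$ and (2), implies
$$\lambda\big(F(\hat\pi)-\min F\big)\le R(\pi^1)\le\sum_{i,v}\pi^1_{iv}|x_i-v|^2 .$$
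Hence $\hat\pi$ has $\Delta\le D(\pi^1)/\lambda$. The result follows by applying Theorem 3 to $\pi^1$ and then to $\hat\pi$. $\square$

## C Proof of Theorem 8

**A lower bound on the error.** For a given image, let $g=n-\mathbb E\min F$. The identity plan, which sends row $i$ to the atom $x_i$, shows that $g\ge0$. If $\pi$ minimizes $F$, then (3) and the Cauchy–Schwarz inequality give
$$g\le2\,\Gamma(\pi)=\frac{2n}N\,\mathbb E\langle z,\mathrm{Agg}(\pi)-x^\star\rangle\le2\sqrt n\,\Big(\frac nN\,\mathbb E\|\mathrm{Agg}(\pi)-x^\star\|^2\Big)^{1/2}.$$
The numerator in the theorem is thus at least $g^2/(4n)$.

We construct a random image for which $g$ has mean at least $c_0n$, for some fixed $c_0>0$, while $\mathrm{mmse}_\alpha(\kappa)$ has mean $o(n)$. This suffices. By Jensen's inequality, the mean of $g^2/(4n)$ divided by the mean of the denominator then tends to infinity, and some realization of the image attains at least this ratio.

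**The random image.** Put $H(t)=-\frac12\log(1-t^2)$. For fixed $t\in(0,1)$, a uniform direction in $\mathbb R^n$ has cosine at least $t$ with a given direction with probability $p_t=e^{-nH(t)+o(n)}$. Fix constants $a$, $t$, $b$ such that
$$0<a<2t<2,\qquad b>H(t),$$
and let $\delta\in[1/n,1/2]$. Take $L=\lceil e^{nb/2}\rceil$. Fill $\lceil\delta L\rceil$ consecutive columns of $x^\star$ with independent $\mathcal N(0,a^2)$ pixels, and set the other pixels to zero.

Let $\mathcal T$ and $\mathcal Z$ be the sets of positions whose patch lies entirely in the textured region and in the zero region, respectively. Then $|\mathcal T|\sim\delta N$ and $|\mathcal Z|\sim(1-\delta)N$. Probabilities below refer to both the image and the noise.

**A plan with low cost.** Call a pair $(i,j)\in\mathcal Z\times\mathcal T$ *aligned* if $z_i$ and $x_j$ have cosine at least $t$. Let $S$ count the aligned pairs with a given first entry, or with a given second entry. Its mean is $|\mathcal T|p_t$ or $|\mathcal Z|p_t$, and both grow exponentially in $n$. Indicators corresponding to disjoint patches are independent, so $\mathrm{Var}\,S\le4n\,\mathbb ES$. Therefore
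$$\mathbb E[S;\,S>2\,\mathbb ES]\le\frac{2\,\mathrm{Var}\,S}{\mathbb ES}\le8n=o(\mathbb ES).$$

Set $g_0=a(2t-a)/2>0$. Call an aligned pair *good* if both of its counts are at most twice their means and
$$|z_i|^2-|z_i-x_j|^2\ge g_0n .$$
The norms $|z_i|$ and $|x_j|$ are independent of the directions, and concentrate at $\sqrt n$ and $a\sqrt n$. The expected number of good pairs is thus $(1-o(1))|\mathcal Z||\mathcal T|p_t$.

Fix $f\in(0,1]$ and start from the identity plan. For each good pair $(i,j)$, move mass $f/(2p_t|\mathcal T|N)$ in row $i$ from the atom $0$ to the atom $x_j$. At most $f/N$ is moved in any row, so the result is a plan. For large $n$, the expected total mass moved is at least $f/5$, and each unit of it lowers the transport cost by at least $g_0n$.

The new second marginal satisfies $|\pi_2(v)/\beta(v)-1|\le2f/\delta$ for all $v$. Using $\mathrm{KL}\le\log(1+\chi^2)$, we conclude that the mean of $g$ is at least
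$$\frac{fg_0n}5-\rho_n\log\Big(1+\frac{4f^2}{\delta^2}\Big).\tag{18}$$

**Case (ii).** Take $a=t=\frac12$ and $b=f=1$. Let $\delta\to0$ slowly enough that $\rho_n\log(1/\delta)=o(n)$. Then (18) is at least $c_0n$ for large $n$. The zero estimator shows that $\mathrm{mmse}_\alpha(\kappa)$ has mean $O(\delta n)=o(n)$.

**Case (i).** Take $\delta=\frac12$ and $0<a^2<4-\kappa^2$, so that $t_0=a/\sqrt{a^2+\kappa^2}$ exceeds $a/2$. Choose $t$, $t_1$ and $b$ with
$$a/2<t<t_1<t_0,\qquad H(t)<b<H(t_1).$$
Since $\rho_n=O(n)$, a small constant $f$ makes (18) at least $c_0n$.

It remains to bound the Bayes risk. Given $U=x_K+\kappa Z'$ with $K$ uniform, output $0$ if $|U|^2\le n(\kappa^2+a^2/2)$. Otherwise, output the patch $x_j$, $j\in\mathcal T$, that has the largest cosine with $U$, projected onto the ball of radius $2a\sqrt n$.

With probability $1-o(1)$, the position $K$ lies in $\mathcal Z\cup\mathcal T$ and the norm test identifies its region. If $K\in\mathcal T$, the cosine between $U$ and $x_K$ tends to $t_0$ in probability. The other textured patches are of two kinds.

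- A patch disjoint from patch $K$ has a uniform direction independent of $U$. The probability that some such patch has cosine at least $t_1$ with $U$ is at most $Np_{t_1}\to0$.
- At most $4n$ patches $j\ne K$ overlap patch $K$. For each of them, $x_j\cdot U$ is a centered quadratic form in independent standard Gaussian variables, of rank at most $2n$ and bounded operator norm. Diagonalizing it and applying Bernstein's inequality gives $\Pr(|x_j\cdot U|>\eta n)\le2e^{-c_\eta n}$ for each $\eta>0$. Also, $|x_j|^2\ge a^2n/2$ outside an event of exponentially small probability. By a union bound, the largest of these cosines tends to $0$ in probability.

The output therefore equals $x_K$ with probability $1-o(1)$. Its squared error divided by $n$ has a bounded second moment, because of the projection. By the Cauchy–Schwarz inequality, $\mathrm{mmse}_\alpha(\kappa)$ has mean $o(n)$. $\square$
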